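# Multi-Class Decision Trees: An Exponential Separation between Gini and Entropy Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down decision tree algorithms greedily reduce a surrogate of the classification error, such as the Gini index or the entropy. Kearns and Mansour showed that these are boosting algorithms. Their guarantees depend on the surrogate, and so do the later multi-class guarantees. All of them are upper bounds. Does the choice of surrogate really matter?

We show that it does, and we determine how the size of the tree grows with the number $n$ of classes. For a constant weak-learning advantage and a constant target error, entropy splitting needs $\mathrm{poly}(n)$ leaves, whereas Gini splitting needs $2^{\Theta(n)}$ in the worst case. The failure persists when every set of classes can be weakly separated from its complement. In that case, $\exp(\widetilde O(\sqrt n))$ leaves suffice for Gini splitting, and no exponent below $1/2$ is valid for all constant advantages.

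We also analyze the criteria induced by comp-sum losses with parameter $\tau\in[0,2)$. At target error $1/n$, the size is polynomial for $\tau<1$ and is $n^{\Theta(\log n)}$ for the entropy, $\tau=1$. For $\tau>1$, it is stretched-exponential already at constant error, with optimal exponent $\tau-1$. Our analysis treats the gain of a split as a *minimizability gap* and compares the gaps of different losses node by node.

## 1 Introduction

CART (Breiman et al., 1984) and C4.5 (Quinlan, 1993) grow a tree by repeatedly selecting a test that reduces an impurity measure. The goal is a small zero-one error, and the impurity is a surrogate for it. How large a tree must be grown before progress on the surrogate yields an accurate classifier?

Kearns and Mansour (1999) studied this question for two classes, assuming that some test always has advantage $\gamma$ over random guessing. They proved that error $\epsilon$ is reached at size

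- $(1/\epsilon)^{O(1/(\gamma^2\epsilon^2))}$ for the Gini index,
- $(1/\epsilon)^{O(\log(1/\epsilon)/\gamma^2)}$ for the entropy,
- $(1/\epsilon)^{O(1/\gamma^2)}$ for the criterion $2\sqrt{q(1-q)}$.

Dietterich et al. (1996) compared these criteria experimentally. The framework was extended to $n$ classes by Takimoto and Maruoka (2003), Choromanska and Langford (2015), and Daumé et al. (2017).

The work closest to ours is that of Choromanska et al. (2016). Their bounds on the number of splits have an exponent of order $\ln n$ for the entropy and of order $n$ for the Gini index. They state these bounds for a particular splitting objective, and their estimates of the gain apply equally to greedy splitting. Their analysis leaves open whether this exponential difference belongs to the algorithms or to the proofs.

The negative results we know of concern other questions. Nock and Nielsen (2004) study the computational difficulty of minimizing the criteria. Blanc et al. (2020) compare greedy and optimal trees under the uniform distribution, without a weak learning assumption.

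We settle the question, and also treat the comp-sum losses from the theory of $\mathcal H$-consistency bounds (Zhong, 2025; Mao et al., 2023). That theory relates two losses by comparing their conditional regrets at each point and then averaging. It singles out the minimizability gap and the dependence on the number of classes as the features that distinguish smooth surrogates. It does not consider decision trees.

The gain of a split, however, is exactly a minimizability gap. Comparing the gaps of two losses at each node gives our new upper bounds. A step in our main lower bound resembles the move used in the proofs for comp-sum losses, which transfers mass between two classes and leaves all others unchanged.

**Table 1.** Logarithm of the worst-case number of leaves, for a small constant $\gamma$. Assumptions (P) and (S) are given in Definition 1. In the last three rows $\epsilon$ is constant, and $\gamma$ may depend on $\alpha$.

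| Criterion | Assumption | Upper bound | Lower bound |
|---|---|---|---|
| Comp-sum, $0\le\tau<1$ | (P) or (S) | $O(\ln(n/\epsilon))$ | $\Omega(\ln n)$ for $\epsilon\le\frac12$ |
| Entropy, $\tau=1$ | (P) or (S) | $O(\ln(n/\epsilon)\ln(2/\epsilon))$ | $\Omega(\ln n\,\ln(1/\epsilon))$ for $\frac1n\le\epsilon\le\frac1{64}$ |
| Comp-sum, $1<\tau<2$ | (P) or (S) | $O(n^{\tau-1}\ln^2n)$ | $\Omega(n^\alpha)$ for every $\alpha<\tau-1$ |
| Gini | (S) | $O(\sqrt n\,\ln^2n)$ | $\Omega(n^\alpha)$ for every $\alpha<\frac12$ |
| Gini | (P) | $O(n)$ | $\Omega(n)$ |

The upper bounds in the first, second and last rows adapt known arguments, and the first lower bound is trivial. To our knowledge, the other entries are new.

Section 2 introduces the model and Section 3 the general tools. Section 4 treats the Gini index and Section 5 the comp-sum criteria. Complete proofs are in the appendices.

## 2 Preliminaries

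**Trees.** An *instance* consists of a finite set $\mathcal X$, a distribution $\mathcal D$ on it, a labeling $y\colon\mathcal X\to\mathcal Y$ with $|\mathcal Y|\le n$, and a family $\mathcal F$ of tests $f\colon\mathcal X\to\{0,1\}$.

A node $v$ of a tree has a mass $w_v$ and a conditional class distribution $q=q_v$. We write
$$\mu(q)=1-\max_yq_y,\qquad g(q)=1-\|q\|_2^2,$$
so that $\mu\le g$. A tree $T$ has $|T|$ leaves. With the best leaf labels, its error is $\mathcal E(T)=\sum_{\text{leaves}}w_v\,\mu(q_v)$. Splitting a leaf never increases the error. We denote the binary entropy by $\mathsf h$, and all entropies are in nats.

**Criteria.** A criterion is a concave function $G$ on the simplex. The impurity of a tree is $\mathcal R(T)=\sum_{\text{leaves}}w_vG(q_v)$. The Gini criterion is $g$. For $\tau\in[0,2)$, put $r=1/(2-\tau)$ and define the *comp-sum criteria*
$$
G_\tau(q)=\bigl|\,\|q\|_r-1\bigr|\quad(\tau\ne1),\qquad G_1(q)=-\sum_yq_y\ln q_y .
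$$
Up to positive factors, these are the best-in-class conditional errors of the comp-sum losses for symmetric and complete hypothesis sets (Mao et al., 2023). The cases $\tau=0$, $\tau=1$ and $1<\tau<2$ correspond to the sum-exponential, logistic and generalized cross-entropy losses. For two classes, $G_0$ is the third criterion of Kearns and Mansour. Note that $1-1/r=\tau-1$.

**Gains as minimizability gaps.** Fix a node and a test $f$. Let $a_y=\Pr[f=1\mid v,y]$ and $\bar a=\sum_yq_ya_y$. The *gain* of $f$ is
$$
\mathcal M_G=G(q)-\bar a\,G(q^1)-(1-\bar a)\,G(q^0),
$$
where $q^1,q^0$ are the class distributions of the children.

Suppose that $G$ is the best conditional error of a loss. Take the input to be $f(x)$ and the hypothesis set to be the constant score vectors. Then $G(q)$ is the best-in-class error, and the subtracted terms form the expected pointwise infimum. Thus $\mathcal M_G$ is the minimizability gap of this hypothesis set.

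Writing $\circ$ for the coordinatewise product, we have
$$
\mathcal M_g=\frac{\sum_yq_y^2(a_y-\bar a)^2}{\bar a(1-\bar a)},\qquad
I:=\mathcal M_{G_1}=\sum_yq_y\,\mathrm{kl}(a_y\|\bar a),
\tag{1}
$$
$$
\mathcal M_{G_\tau}=\bigl|\,\|q\circ a\|_r+\|q\circ(1-a)\|_r-\|q\|_r\bigr|\qquad(\tau\neq1).
\tag{2}
$$
A test that is constant on the node has gain zero.

**The algorithm.** A tree is *greedy* for $G$ if each internal node uses a test of maximal gain. The algorithm $\mathrm{TopDown}_G$ starts with one leaf and repeatedly performs the split that maximizes $w_v\mathcal M_G$ over all leaves and tests.

**Definition 1 (Weak learning assumptions).** For a distribution $P$ on $\mathcal X$, let $\pi_y$ be its class probabilities and let $a_y=P[f=1\mid y]$.

- The *pairwise assumption* $(\mathrm P_\gamma)$ holds if, for every $P$, some $f\in\mathcal F$ satisfies
$$\sum_{y\ne y'}\pi_y\pi_{y'}\,|a_y-a_{y'}|\ \ge\ \gamma\sum_{y\ne y'}\pi_y\pi_{y'}=\gamma\, g(\pi).$$
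- The *subset assumption* $(\mathrm S_\gamma)$ holds if, for every $P$ and every $S\subseteq\mathcal Y$, some $f\in\mathcal F$ agrees with $1_{y(x)\in S}$ with probability at least $\frac12+\gamma$.

The first is a version of the assumption of Choromanska and Langford (2015), scaled by $g(\pi)$ so that it can hold at nearly pure nodes. The second imposes the assumption of Kearns and Mansour on every binary grouping of the classes.

Assumption $(\mathrm S_\gamma)$ implies $(\mathrm P_\gamma)$. Indeed, a random choice of $S$ shows that some $S$ has $2\pi(S)\pi(S^c)\ge g(\pi)/2$. Reweight $P$ to give $S$ and $S^c$ equal mass. Then $(\mathrm S_\gamma)$ provides a test with $P[f=1\mid S]-P[f=1\mid S^c]\ge2\gamma$, and this test satisfies $(\mathrm P_\gamma)$.

We denote by $t_G^{\mathrm P}(n,\gamma,\epsilon)$ the worst-case number of leaves at which $\mathrm{TopDown}_G$ first has error at most $\epsilon$, under $(\mathrm P_\gamma)$. We define $t_G^{\mathrm S}\le t_G^{\mathrm P}$ in the same way.

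Throughout, $0<\gamma\le\frac14$ and $0<\epsilon<1$. The letters $c,C$ denote positive constants that depend only on the criterion and may change from line to line.

## 3 General theorems

At a given node, let class $1$ be a most likely class and set
$$N=\sum_yq_y^r,\qquad N'=N-q_1^r,$$
where $r=2$ for the Gini criterion.

**Lemma 2 (Guaranteed gains).** Under $(\mathrm P_\gamma)$, the maximal gain at any node is at least

- (a) $c\gamma^2G_\tau(q)$ for $\tau<1$;
- (b) $\gamma^2\mu(q)$ for $\tau=1$;
- (c) $c\gamma^2N^{1/r-1}N'$ for $\tau>1$;
- (d) $\gamma^2g(q)^2/n$ for the Gini criterion.

Under $(\mathrm S_\gamma)$, the maximal Gini gain is also at least

- (e) $\gamma^2\mu(q)^2N$.

The next result shows that a test chosen for one loss has a large gap for the logistic loss, relative to the mass of its smaller child.

**Theorem 3 (Comparison of minimizability gaps).** Consider a test of maximal gain at an impure node, and let $\beta=\min\{\bar a,1-\bar a\}$. Its information gain satisfies
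$$
I\ \ge\
\begin{cases}
c\,\gamma^2\,\mu(q)\,\beta\,n^{-(\tau-1)}&\text{for }G_\tau\text{ with }1<\tau<2,\text{ under }(\mathrm P_\gamma),\\[2pt]
\gamma^2\,\mu(q)^2\,\beta\,n^{-1/2}&\text{for the Gini criterion, under }(\mathrm S_\gamma).
\end{cases}
$$

The total information gain of a tree is at most $\ln n$. Theorem 3 therefore limits the entropy of the distribution over leaves, and this yields a bound on the size.

For the lower bounds, we use the following counting lemma.

**Lemma 4 (Slow trees).** Let $0<\delta\le\frac14$ and let $D$ be an integer. Suppose that some nodes of $T$ are called *regular*, that ancestors of regular nodes are regular, and that:

1. every regular node has $\mu(q)\ge1-2\delta$;
2. a split at a regular node of depth less than $D$ sends at most $\frac34$ of its mass to each child;
3. with probability at least $1-\delta$, all nodes of depth at most $D$ on the path of $x\sim\mathcal D$ are regular.

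If $\mathcal E(T)\le1-4\delta$, then $|T|>\delta(4/3)^D$.

In all our hard instances, the tests are binary attributes of the input and $\mathcal X$ is the support of $\mathcal D$.

To enforce $(\mathrm S_\gamma)$, we add *voters*. Fix an odd $J\ge3$. For every $S\subseteq\mathcal Y$, add a packet of $J$ attributes. A uniformly random set of $(J+1)/2$ of them equal $1_{y\in S}$, and the others take the opposite value. Given the label, packets are independent of each other and of all other attributes.

The voters determine the label. Averaging over a packet shows that $(\mathrm S_\gamma)$ holds with $\gamma=1/(2J)$. At a node whose path contains no voter, every voter has $a_y\in\{\frac12-\gamma,\frac12+\gamma\}$ for all $y$.

## 4 Guarantees for the Gini criterion

Every lower bound below holds for **every greedy tree** on the instance constructed. It is therefore unaffected by the order of growth, the tie-breaking rule, the stopping rule or pruning.

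### 4.1 The pairwise assumption

**Theorem 5 (Exponential size for the Gini criterion).** For every $\epsilon$ there are $c_\epsilon>0$ and $n_\epsilon$ such that, for all $n\ge n_\epsilon$ and all $\gamma$,
$$
c_\epsilon\,\frac n{\gamma^2}\ \le\ \ln t_g^{\mathrm P}(n,\gamma,\epsilon)\ \le\ C\,\frac n{\gamma^2\epsilon}.
$$

The exponent of order $n$ obtained by Choromanska et al. (2016) is thus the true one for Gini splitting under this assumption. The hard instance has $O(n/\gamma^2)$ attributes and is linearly separable with margin of order $\gamma$. On the same instance, entropy splitting needs only $\mathrm{poly}(n)$ leaves for fixed $\gamma$ and $\epsilon$, by Theorem 9.

**Proof sketch.** One class has constant mass, and the others share the rest evenly. A test that is informative about all the light classes has Gini gain of order $\gamma^2/n$. The algorithm therefore prefers tests that have a bias of order $\gamma/\sqrt n$ for the heavy class. It spends order $n/\gamma^2$ levels on these tests, and each level doubles the tree. See Appendix C.

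The same instance defeats a whole family of criteria.

**Corollary 6 (Negative result for Lipschitz criteria).** Let $G(q)=\sum_y\phi(q_y)$. Assume that $\phi$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $\phi''<0$ and $\phi'$ bounded. Then, for every $\epsilon$, $t_G^{\mathrm P}(n,\frac14,\epsilon)$ is not bounded by any polynomial in $n$.

### 4.2 The subset assumption

The previous instance has no good test separating the heavy class from the union of the others. Assumption $(\mathrm S_\gamma)$ supplies such a test. It lowers the exponent, but the size remains superpolynomial.

**Theorem 7 (Square-root exponent for the Gini criterion).**

1. We have $\displaystyle\ln t_g^{\mathrm S}(n,\gamma,\epsilon)\le C\,\frac{\sqrt n}{\gamma^2\epsilon^3}\,\ln^2\frac n{\gamma\epsilon}$.
2. For every $\alpha\in(0,\frac12)$ there is $\gamma>0$ such that $\ln t_g^{\mathrm S}(n,\gamma,\epsilon)=\Omega(n^\alpha)$ for every fixed $\epsilon$.

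**Proof sketch for the lower bound.** We arrange the classes into about $n^\alpha$ groups, placed at the leaves of a hierarchy. A test attached to a block of the hierarchy pairs the classes in that block and moves the mass of each pair to one of its members.

Such a test raises the Gini gain of further tests inside the same block. The algorithm therefore explores the hierarchy depth-first. This keeps its best gain above a constant fraction of $\|q\|_2^2$, and so above the gain of every voter. It examines the groups one at a time, and nearly doubles the tree at every step. See Appendix D.

## 5 Guarantees for comp-sum criteria

### 5.1 Generalized cross-entropy

**Theorem 8 (Exponent $\tau-1$).** Let $1<\tau<2$.

1. We have $\displaystyle\ln t_{G_\tau}^{\mathrm P}(n,\gamma,\epsilon)\le C\,\frac{n^{\tau-1}}{\gamma^2\epsilon^3}\,\ln^2\frac n{\gamma\epsilon}$.
2. For every $\alpha\in(0,\tau-1)$ there is $\gamma>0$ such that $\ln t_{G_\tau}^{\mathrm S}(n,\gamma,\epsilon)=\Omega(n^\alpha)$ for every fixed $\epsilon$.

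The upper bound uses the weaker assumption and the lower bound the stronger one. The exponent is therefore the same under both.

### 5.2 Entropy

**Theorem 9 (Quasi-polynomial size for the entropy).**

1. We have $\displaystyle\ln t_{G_1}^{\mathrm P}(n,\gamma,\epsilon)\le\frac2{\gamma^2}\ln\frac{en}\epsilon\,\ln\frac2\epsilon$.
2. If $\gamma\le\frac16$ and $\frac1n\le\epsilon\le\frac1{64}$, then $\ln t_{G_1}^{\mathrm S}(n,\gamma,\epsilon)\ge c\ln n\,\ln\frac1\epsilon$. The hard instance admits a tree with at most $n$ leaves and zero error.

At fixed $\epsilon$ the size is polynomial in $n$, but the degree of the polynomial must grow as $\epsilon$ decreases. The lower bound is an iterated form of the subtree replication described by Pagallo and Haussler (1990).

### 5.3 Comp-sum criteria with $\tau<1$

**Theorem 10 (Polynomial size).** For $0\le\tau<1$, we have $t_{G_\tau}^{\mathrm P}(n,\gamma,\epsilon)\le(Cn/\epsilon)^{C/\gamma^2}$.

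This follows the argument of Kearns and Mansour. For $\tau=0$, the potential is the one underlying AdaBoost.MR (Schapire and Singer, 1999). Conversely, $n$ equally likely classes require at least $(1-\epsilon)n$ leaves in any tree.

## 6 Discussion

**Dependence on the number of classes.** The $\mathcal H$-consistency bounds of Mao et al. (2023) for comp-sum losses do not depend on $n$ when $\tau\le1$, and contain the factor $n^{\tau-1}$ when $\tau>1$. Theorem 8 finds the same power of $n$ in the logarithm of the tree size. At $\epsilon=1/n$ and a small constant $\gamma$, the three criteria of Kearns and Mansour have polynomial, quasi-polynomial and at least stretched-exponential worst-case size, in the order that their binary bounds suggest.

**Number of attributes.** The instances for Theorems 7 and 8 have one packet of voters for each subset of classes. One may keep only the packets indexed by the rows of a Hadamard matrix. This leaves polynomially many attributes and preserves $(\mathrm P_\gamma)$, by the computation in Appendix C. The proof of the lower bound is unchanged.

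**Limitations.** As in the model of Kearns and Mansour, gains are computed exactly under $\mathcal D$. Our entropy results concern the information gain, without the gain-ratio normalization of C4.5. The exponents in Theorems 7 and 8 are the smallest that hold for all constant advantages. We do not determine the exponent for each fixed $\gamma$, and we have not optimized the dependence on $\epsilon$ in Theorems 5, 7 and 8.

## 7 Conclusion

The standard splitting criteria differ superpolynomially as multi-class boosting algorithms. The Gini index can require exponentially many leaves on problems that entropy splitting solves with polynomially many. Within the comp-sum family, the size is polynomial jointly in $n$ and $1/\epsilon$, for every constant advantage, exactly when $\tau<1$.

## Appendix A. Proofs of the general theorems

### A.1 Proof of Lemma 2

The claims are trivial at a pure node. Otherwise, let $\pi$ be a probability vector supported on the classes present at $v$. Apply $(\mathrm P_\gamma)$ to the mixture $\sum_y\pi_y\mathcal D(\cdot\mid v,y)$. By the Cauchy–Schwarz inequality, the resulting test satisfies
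$$
\operatorname{Var}_\pi(a)=\tfrac12\sum_{y\ne y'}\pi_y\pi_{y'}(a_y-a_{y'})^2\ \ge\ \tfrac12\gamma^2g(\pi).
\tag{3}
$$

**Part (b).** Take $\pi=q$. Pinsker's inequality gives $I\ge2\operatorname{Var}_q(a)\ge\gamma^2g(q)\ge\gamma^2\mu(q)$.

**Parts (a) and (c).** Take $\pi_y=q_y^r/N$ and put $\theta=\mathbb E_\pi a$. By (2),
$$
\mathcal M_{G_\tau}=\|q\|_r\,\Bigl|\bigl[(\mathbb E_\pi a^r)^{1/r}-\theta\bigr]+\bigl[(\mathbb E_\pi(1-a)^r)^{1/r}-(1-\theta)\bigr]\Bigr|.
$$
The two brackets have the same sign, by Jensen's inequality. By symmetry, assume $\theta\ge\frac12$. For $x\in[0,1]$,
$$
x^r-\theta^r-r\theta^{r-1}(x-\theta)=r(r-1)(x-\theta)^2\int_0^1(1-s)\,(\theta+s(x-\theta))^{r-2}\,ds .
$$
For $s\le\frac12$, the base of the power lies in $[\frac14,1]$, so the integral is at least $c$. Hence $|\mathbb E_\pi a^r-\theta^r|\ge c\operatorname{Var}_\pi(a)$.

If $r>1$, the first bracket is at least $(\mathbb E_\pi a^r-\theta^r)/r$. If $r<1$, its absolute value is at least $\theta(1-\mathbb E_\pi a^r/\theta^r)\ge\frac12(\theta^r-\mathbb E_\pi a^r)$. In both cases, (3) gives
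$$
\mathcal M_{G_\tau}\ge c\gamma^2\|q\|_r\,g(\pi).
$$
For $r>1$, the bound $g(\pi)\ge1-\pi_1=N'/N$ proves (c). For $\frac12\le r<1$, the identity $\pi_y^{1/r}=q_y/\|q\|_r$ gives
$$G_\tau(q)=\|q\|_r\Bigl(1-\sum_y\pi_y^{1/r}\Bigr)\le\|q\|_r\,g(\pi),$$
which proves (a).

**Parts (d) and (e).** By (1), $\mathcal M_g\ge4\sum_yq_y^2(a_y-\bar a)^2$. With $\pi=q$, assumption $(\mathrm P_\gamma)$ and the triangle inequality give $\sum_yq_y|a_y-\bar a|\ge\gamma g(q)/2$. The Cauchy–Schwarz inequality then yields (d).

With $\pi_y=q_y^2/N$, inequality (3) gives a test with gain at least $4N\operatorname{Var}_\pi(a)\ge2\gamma^2N'$.

Next, apply $(\mathrm S_\gamma)$ with $S=\{1\}$ to the node distribution, reweighted to give class $1$ mass $\frac12$. The resulting test has $a_1-\bar a\ge2\gamma\mu(q)$, so its gain is at least $16\gamma^2\mu(q)^2q_1^2$. The average of these two lower bounds is at least $\gamma^2\mu(q)^2N$, which proves (e). ∎

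### A.2 Proof of Theorem 3

By Lemma 2 the maximal gain is positive, so $\beta>0$.

**Gini criterion.** By Pinsker's inequality, (1) and Lemma 2(e),
$$
I\ \ge\ \frac2{q_1}\sum_yq_y^2(a_y-\bar a)^2=\frac{2\bar a(1-\bar a)}{q_1}\,\mathcal M_g\ \ge\ \beta\gamma^2\mu(q)^2\frac N{q_1}.
$$
The claim follows from $N/q_1\ge\sqrt N\ge n^{-1/2}$.

**Comp-sum criterion.** Put $\rho=(N')^{1/r}$. Hölder's inequality gives $\rho\ge\mu(q)\,n^{-(\tau-1)}$, so it suffices to prove $I\ge c\gamma^2\rho\beta$. We may therefore assume
$$I\le\rho\beta/16. \tag{4}$$

Let $\psi(u)=u^r-1-r(u-1)$. For $\theta\in(0,1)$, define
$$\Psi(a,\theta)=\theta\,\psi\Bigl(\frac a\theta\Bigr)+(1-\theta)\,\psi\Bigl(\frac{1-a}{1-\theta}\Bigr).$$
Write $\|q\circ a\|_r=\theta\|q\circ a/\theta\|_r$, and likewise for $1-a$ and $1-\theta$. Bounding the concave function $s\mapsto s^{1/r}$ by its tangent at $N$ gives, for every $\theta\in(0,1)$,
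$$
\mathcal M_{G_\tau}\ \le\ \frac{N^{1/r-1}}r\sum_yq_y^r\,\Psi(a_y,\theta).
\tag{5}
$$
Together with Lemma 2(c), this shows that
$$\sum_yq_y^r\,\Psi(a_y,\theta)\ge c\gamma^2\rho^r\qquad\text{for every }\theta\in(0,1).\tag{6}$$

Let $\mathsf d(a,\theta)=(\sqrt a-\sqrt\theta)^2+(\sqrt{1-a}-\sqrt{1-\theta})^2$, which is the square of a metric. Put $\mathsf d_y=\mathsf d(a_y,\bar a)$. Since $\mathrm{kl}\ge\mathsf d$, we have $\sum_yq_y\mathsf d_y\le I$.

Comparing the two sides at $u=1$ and as $u\to\infty$ shows that $\psi(u)\le C\bigl(|\sqrt u-1|^2+|\sqrt u-1|^{2r}\bigr)$ for all $u\ge0$. Consequently,
$$
\Psi(a,\theta)\le C\bigl(\mathsf d(a,\theta)+\min\{\theta,1-\theta\}^{1-r}\,\mathsf d(a,\theta)^r\bigr).
\tag{7}
$$

We now choose $\theta$ and a set $Y$ of classes.

- If $q_1\le\rho$, take $\theta=\bar a$ and let $Y$ contain all classes.
- If $q_1>\rho$, take $\theta=a_1$ and let $Y$ omit class $1$, whose term in (6) vanishes. Here $\mathsf d_1\le I/\rho\le\beta/16$ by (4).

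In both cases $\min\{\theta,1-\theta\}\ge\beta/2$ and $\sum_{y\in Y}q_y^r\le2\rho^r$. Moreover, every $y\in Y$ satisfies $q_y\le\rho$ and $\mathsf d(a_y,\theta)\le2\mathsf d_y+2I/\rho$. It follows that
$$
\sum_{y\in Y}q_y^r\,\mathsf d(a_y,\theta)\le6\rho^{r-1}I,\qquad
\Bigl(\sum_{y\in Y}q_y^r\,\mathsf d(a_y,\theta)^r\Bigr)^{1/r}\le6I,
$$
where the second bound uses Minkowski's inequality and $\|\cdot\|_r\le\|\cdot\|_1$.

Combining (6), (7) and (4), we obtain
$$c\gamma^2\rho^r\le C\bigl(\rho^{r-1}I+\beta^{1-r}I^r\bigr)\le2C\rho^{r-1}I .$$
Thus $I\ge c\gamma^2\rho\ge c\gamma^2\rho\beta$. ∎

### A.3 Proof of Lemma 4

Suppose that $|T|\le\delta(4/3)^D$. There are at most $|T|$ regular nodes of depth $D$, and each has mass at most $(3/4)^D$. Their total mass is thus at most $\delta$. By condition 3, an input ends in a regular leaf with probability at least $1-2\delta$. Hence $\mathcal E(T)\ge(1-2\delta)^2>1-4\delta$. ∎

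## Appendix B. Proofs of the upper bounds

Let $\mathcal R_t$ and $\mathcal E_t$ be the impurity and the error of the tree with $t$ leaves. The decrease $\mathcal R_t-\mathcal R_{t+1}$ is at least the average, over the $t$ leaves, of $w_v$ times the maximal gain at $v$.

**Theorem 10.** Lemma 2(a) gives $\mathcal R_{t+1}\le(1-c\gamma^2/t)\mathcal R_t$. Since $\mathcal R_1\le n$, we obtain $\mathcal R_t\le n\,t^{-c\gamma^2}$. Also $\sum_yq_y^r\ge q_1^{r-1}$, so
$$G_\tau(q)\ge\ln\|q\|_r\ge(1-\tau)\ln(1/q_1)\ge(1-\tau)\mu(q).$$
Therefore $\mathcal E_t\le\mathcal R_t/(1-\tau)$, and the claim follows. ∎

**Theorem 9(1).** Put $A=\ln(en/\epsilon)$. While $\mathcal E_t>\epsilon$, Fano's inequality gives $\mathcal R_t\le\mathsf h(\mathcal E_t)+\mathcal E_t\ln n\le A\mathcal E_t$. Hence $U_t=\mathcal R_t+\epsilon A$ satisfies $U_t\le2A\mathcal E_t$. By Lemma 2(b),
$$U_{t+1}\le U_t-\frac{\gamma^2\mathcal E_t}t\le\Bigl(1-\frac{\gamma^2}{2At}\Bigr)U_t .$$
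Since $U_1\le2A$, the first $t$ with $\mathcal E_t\le\epsilon$ satisfies $\epsilon A\le U_t\le2A\,t^{-\gamma^2/(2A)}$. This is the stated bound. ∎

**Upper bound in Theorem 5.** Lemma 2(d) and Jensen's inequality give $\mathcal R_{t+1}\le\mathcal R_t-\gamma^2\mathcal R_t^2/(nt)$. Thus $1/\mathcal R_{t+1}\ge1/\mathcal R_t+\gamma^2/(nt)$ while the impurity is positive. It follows that $\mathcal E_t\le\mathcal R_t\le n/(\gamma^2\ln t)$. ∎

**Theorems 7(1) and 8(1).** Put $\sigma=1-1/r$, which equals $\frac12$ and $\tau-1$ respectively. Call a node *mixed* if $\mu(q)\ge\epsilon/2$. By Lemma 2(c) and (d), the maximal gain at a mixed node is at least
$$\xi=c\gamma^2(\epsilon/n)^r.$$

Every gain is at most $2\beta$. For the Gini criterion this follows from $\mathcal M_g=\bar a(1-\bar a)\|q^1-q^0\|_2^2$. For $G_\tau$, equation (2) gives $\mathcal M_{G_\tau}\le\|q\circ a\|_r\le\bar a$, and symmetrically $\mathcal M_{G_\tau}\le1-\bar a$.

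A greedy split at a mixed node therefore has $\beta\ge\xi/2$. By Theorem 3,
$$
\mathsf h(\beta)\le\beta\ln\frac e\beta\le B\,I,\qquad\text{where }B=\frac{Cn^\sigma}{\gamma^2\epsilon^2}\ln\frac{2e}\xi .
\tag{8}
$$

Let $t>1/\xi$. Since $\mathcal R_1\le1$, one of the first $t$ steps decreases the impurity by at most $1/t$, unless the error has already reached zero. Let $T$ be the tree just before that step. Every mixed leaf of $T$ has mass at most $1/(t\xi)$.

Obtain $T'$ by cutting $T$ at the first non-mixed node on each path. All internal nodes of $T'$ are mixed, and its mixed leaves are leaves of $T$. Let $W$ be the total mass of these mixed leaves. The chain rule for entropy and (8) give
$$
W\ln(t\xi)\le\sum_{\text{leaves of }T'}w_v\ln\frac1{w_v}=\sum_{\text{internal}}w_v\mathsf h(\beta_v)\le B\sum_{\text{internal}}w_vI_v\le B\ln n .
$$
The last step holds because the information gains telescope.

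Since $\mathcal E(T)\le\mathcal E(T')\le\epsilon/2+W$, the error is at most $\epsilon$ once $\ln(t\xi)\ge2B\ln n/\epsilon$. This proves both bounds. ∎

## Appendix C. Proofs of the lower bound in Theorem 5 and of Corollary 6

**The instance.** Put $\delta=(1-\epsilon)/4$. Let $K=2^k$ be the largest power of two below $n$, and assume $K\ge4/\delta^2$. Let $J\ge4$ be the largest even integer not exceeding $1/\gamma$, and put $\gamma'=1/J\in[\gamma,2\gamma]$. Set
$$\eta=\frac{2\gamma'}{\delta\sqrt K}\le\frac14,\qquad D=\Bigl\lfloor\frac{\delta^3}{16\eta^2}\Bigr\rfloor=\Bigl\lfloor\frac{\delta^5K}{64\gamma'^2}\Bigr\rfloor .$$

There is a class $\star$ of probability $\delta$, and there are $K$ equally likely classes $y\in\{0,1\}^k$. For $s\in\{0,1\}^k\setminus\{0\}$, put $\chi_s(y)=(-1)^{s\cdot y}$ and $\chi_s(\star)=0$. The input has two kinds of attributes.

- *Code attributes.* For each $s$, there is a packet of $J$ attributes. A uniformly random set of $J/2+\chi_s(y)$ of them equal $1$.
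- *Decoys.* There are $D$ further attributes. Each equals $1$ with probability $\frac12+\eta$ for class $\star$, and with probability $\frac12-\eta$ otherwise.

All packets and decoys are independent given the class. The packet sums determine the class. The use of an output code follows Schapire (1997).

**The weak learning assumption.** Under any distribution on $\mathcal X$, the average of $a_y$ over packet $s$ is $\frac12+\gamma'\chi_s(y)$. For distinct classes $y,y'$, the average over $s$ of $|\chi_s(y)-\chi_s(y')|$ is at least $1$. Hence the average of $|a_y-a_{y'}|$ over all code attributes is at least $\gamma'$. This proves $(\mathrm P_{\gamma'})$, and so $(\mathrm P_\gamma)$.

For linear separability, let $x_{s,j}$ be the $j$th attribute of packet $s$. Score a class $y\ne\star$ by the average of $\chi_s(y)(2x_{s,j}-1)$ over all $s$ and $j$, and score $\star$ by the constant $\gamma'$. The true class then leads by at least $\gamma'$.

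**The greedy choice.** Let $p$ be the conditional probability of $\star$ at a node. Call a node regular if $|p-\delta|\le\delta/2$ at that node and at all its ancestors.

Consider a regular node of depth less than $D$ whose path contains only decoys. Each class other than $\star$ has probability $(1-p)/K$. A code attribute has $\bar a=a_\star=\frac12$, so by (1) its gain is
$$4(1-p)^2\gamma'^2/K .$$
An unused decoy has $a_\star-\bar a=2\eta(1-p)$, so its gain is at least
$$16p^2(1-p)^2\eta^2\ \ge\ 16(1-p)^2\gamma'^2/K .$$
By induction, a greedy tree uses a decoy at every regular internal node of depth less than $D$.

**The size.** We check the conditions of Lemma 4. A regular node has $\max_yq_y\le2\delta$. A decoy sends at most $\frac12+\eta\le\frac34$ of the mass to each child.

Along the path of a random input, $p$ is a martingale. Stop it at depth $D$, at a leaf or at the first irregular node, whichever comes first. Its increments are at most $2\eta\,p(1-p)/(\frac12-\eta)\le2\eta$ in absolute value. By Kolmogorov's inequality, it reaches an irregular node with probability at most $4\eta^2D/(\delta/2)^2\le\delta$.

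Lemma 4 shows that error at most $\epsilon$ requires $|T|>\delta(4/3)^D$. Since $K\ge n/2$, this proves the lower bound for all large $n$. ∎

**Proof of Corollary 6.** Use the same instance with $J=4$ and a different $\eta$. Put $u=(1-p)/K$. At a regular node reached by decoys, a code attribute has gain
$$
K\Bigl[\phi(u)-\tfrac12\phi\bigl(\tfrac u2\bigr)-\tfrac12\phi\bigl(\tfrac{3u}2\bigr)\Bigr]\le\frac{Ku}4\Bigl[\phi'\bigl(\tfrac u2\bigr)-\phi'\bigl(\tfrac{3u}2\bigr)\Bigr]\le\omega_k,
$$
where $\omega_k=\phi'(2^{-k-2})-\phi'(2^{1-k})>0$. Since $\phi'$ is monotone and bounded, $\sum_{k\ge2}\omega_k<\infty$. Hence $\omega_k\to0$ and $\liminf_kk\,\omega_k=0$.

If $\eta\le\delta/8$, a decoy keeps $p$ in $[\delta/4,7\delta/4]$, where $\phi$ is strongly concave. It gives $p$ a variance of order $\eta^2$. The other classes contribute nonnegatively to the gain, by concavity. So the gain of a decoy is at least $c'\eta^2$, where $c'>0$ depends on $\phi$ and $\delta$.

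For large $k$, take $\eta^2=2\omega_k/c'$ and $D=\lfloor\delta^3/(16\eta^2)\rfloor$. The argument above gives $|T|>\delta(4/3)^D$. The ratio $D/k$ is unbounded, which proves the claim. ∎

## Appendix D. Proofs of Theorems 7(2) and 8(2)

We treat both criteria together. Recall that $r=2$ for the Gini criterion. In both cases $0<\alpha<1-1/r$, or equivalently $\alpha/(1-\alpha)<r-1$.

### D.1 The instance

For an integer $k$, put
$$b=2^{\lceil k\alpha/(1-\alpha)\rceil},\qquad\Lambda=2^{(r-1)k}/b .$$
Both tend to infinity with $k$. We fix $k$ large, and then $\gamma=1/(2J)$ small, as required in Section D.3. These choices depend only on $\alpha$ and the criterion. In particular, $b\ge4$ and $\Lambda\ge2$.

Take a complete $b$-ary hierarchy of height $L\ge2$. Its $Q=b^L$ leaves are called *groups*. Its internal vertices, at levels $0,\dots,L-1$, are called *blocks*. We identify a block with the set of groups below it.

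A class is a pair consisting of a group and a string $z=(z_{i,j})$ of bits, with $0\le i<L$ and $1\le j\le k$. All $n_0=(b2^k)^L$ classes are equally likely. Choosing the largest $L$ with $n_0\le n$ gives $Q\ge n^\alpha/b$.

The input has three kinds of attributes.

- *Bit attributes.* A block $B$ of level $i$ has $k$ of them. The $j$th equals $z_{i,j}$ if the group of the class lies in $B$, and is a fair coin otherwise.
- *Check attributes.* Each group has $Q$ of them. They equal $1$ if the class lies in that group, and are fair coins otherwise.
- *Voters*, as in Section 3. They ensure $(\mathrm S_\gamma)$.

All fair coins are independent.

Consider a node whose path contains only bit and check attributes, each used once. Its class distribution is proportional to weights $m_y$, which start at $1$ and change as follows.

- A bit attribute of $B$ doubles half of the surviving weights in each group of $B$ and sets the other half to zero. The total weight of each group is unchanged.
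- A check attribute either doubles all weights in its group or sets them all to zero.

In both cases the other weights are unchanged.

The *value* of a set of classes is $\sum m_y^r$ over that set. Its *share* is its conditional probability. A bit attribute multiplies the value of each group in its block by $2^{r-1}$.

### D.2 The gains

In the rest of this appendix, $N$ is the total value, and $N'$ is $N$ minus the value of a heaviest class. Put $\lambda=\|m\|_1^{-2}$ for the Gini criterion, and $\lambda=N^{1/r-1}/\|m\|_1$ for $G_\tau$. Attributes already used have gain zero.

**Bit attributes.** Consider an unused bit attribute of a block of value $V$. Its Gini gain is $\lambda V$. Its gain for $G_\tau$ is
$$\bigl[(N+(2^{r-1}-1)V)^{1/r}-N^{1/r}\bigr]\big/\|m\|_1 .$$
In both cases the gain is strictly increasing in $V$, and
$$c\lambda V\le\text{gain}\le C\lambda V.\tag{9}$$

**Check attributes.** Consider an unused check attribute of a group of value $V$ and share $p\le\frac12$. By (1), its Gini gain is $\lambda[V(1-p)^2+(N-V)p^2]/(1-p^2)$. Hence
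$$\lambda V/3\le\text{gain}\le\lambda(V+2p^2N)\qquad\text{(Gini)}.\tag{10}$$

By (2), its gain for $G_\tau$ is $\lambda N\kappa(V/N)$, where
$$\kappa(u)=\bigl(u+2^{-r}(1-u)\bigr)^{1/r}+\tfrac12(1-u)^{1/r}-1 .$$
The function $\kappa$ is strictly concave and vanishes at $0$ and $1$. The ratio $\kappa(u)/\bigl(u(1-u)^{1/r}\bigr)$ has the positive limits $(2^{r-1}-1)/r$ at $0$ and $\frac12$ at $1$. Therefore
$$c\lambda V(1-V/N)^{1/r}\le\text{gain}\le C\lambda V\qquad(G_\tau).\tag{11}$$

**Voters.** Here every $a_y$ equals $\frac12\pm\gamma$, with $\gamma\le\frac16$. For the Gini criterion we use (1). For $G_\tau$ we use (5), with $\theta$ equal to $a_y$ for a heaviest class. This gives
$$\text{gain}\le C\gamma^2\lambda N\quad\text{(Gini)},\qquad\text{gain}\le C\gamma^2\lambda N'\quad(G_\tau).\tag{12}$$

### D.3 Greedy trees explore the hierarchy depth-first

Put $\delta=(1-\epsilon)/4$ and $D=\lfloor\delta^2Q/2\rfloor$. Take $n$ large enough that $2/Q\le\delta$. Call a node regular if every group has share at most $\delta$ at that node and at all its ancestors.

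Call a group *unchecked* if none of its check attributes has been used. On a path of at most $D$ bit and check attributes, at least $Q/2$ groups are unchecked. They all have the same total weight. Hence
$$\text{every unchecked group has share at most }2/Q\le2/b^2.\tag{13}$$

Call a block *fresh* if all bit attributes of its strict ancestors have been used, and no attribute of the block or of anything below it has been used. A fresh block of level $i$ has value $\nu_i=n_0\Lambda^i$.

**Claim.** At every regular node of depth at most $D$ in a greedy tree, the path contains only bit and check attributes. Moreover, there is an *active block* $B$, of some level $i$, with the following properties.

- The surviving groups outside $B$ are partitioned into fresh blocks of level at most $i$, with at most $b$ blocks per level.
- All bit attributes of the strict ancestors of $B$ have been used.
- $B$ is in one of two phases.
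  - *Phase 1:* some bit attribute of $B$ is unused, and no attribute of anything below $B$ has been used.
  - *Phase 2:* $i=L-1$, all bit attributes of $B$ have been used, and some group of $B$ survives.

*Proof.* At the root of the tree, the block of level $0$ is active and in phase 1. Suppose the claim holds at a regular node of depth less than $D$. The total value outside $B$ is at most $b\sum_{l\le i}\nu_l\le2b\nu_i$.

*Phase 1.* Let $V\ge\nu_i$ be the value of $B$. Then $N\le3bV$.

Among blocks that have an unused bit attribute, $B$ has the largest value. A tie occurs only when $B$ is fresh and another fresh block has level $i$. In that case either block may serve as the active one.

Every surviving group is unchecked and has value at most $V/b$. By (10), (11) and (13), every check attribute has gain at most $C\lambda V/b$. By (12), every voter has gain at most $Cb\gamma^2\lambda V$. If $b$ is large and then $\gamma$ is small, both are less than the lower bound $c\lambda V$ in (9). So the greedy test is a bit attribute of the active block.

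If that block has another unused bit attribute, it stays in phase 1. Otherwise, if $i<L-1$, its $b$ children become fresh and we declare one of them active. If $i=L-1$, it enters phase 2.

*Phase 2.* Each surviving group of $B$ now contains one surviving class, of value at least $\Lambda\nu_{L-1}$. Let $X$ be the largest of these values. The corresponding class is a heaviest class overall, so $N'=N-X$. Also,
$$N\le bX+2b\nu_{L-1}\le2bX .$$
Since $Q/2>b$ groups are unchecked, some fresh block exists. Let $\nu$ be the largest value of a fresh block. Then $\nu\le X/\Lambda$ and $\nu\le N'$.

The group of value $X$ has an unused check attribute, because $D<Q$. We show that it beats every voter and every attribute attached outside $B$.

For the Gini criterion, its gain is at least $\lambda X/3$. By (9), (10) and (13), attributes outside $B$ have gain at most $C\lambda X(\Lambda^{-1}+b^{-3})$. By (12), voters have gain at most $Cb\gamma^2\lambda X$. Both are smaller when $k$ is large and then $\gamma$ is small.

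For $G_\tau$, its gain is at least $c\lambda Z$ by (11), where $Z=X(N'/N)^{1/r}$. We have
$$Z\ge\frac{XN'}N\ge\frac{N'}{2b},\qquad Z\ge\tfrac12\Lambda^{1-1/r}\nu .$$
To verify the second bound, consider two cases. If $N'\ge N/2$, then $Z\ge X/2\ge\Lambda\nu/2$. Otherwise $X\ge N/2$, and $Z\ge\frac12N(\nu/N)^{1/r}=\frac12\nu(N/\nu)^{1-1/r}$, with $N/\nu\ge\Lambda$.

Attributes outside $B$ have gain at most $C\lambda\nu$, and voters have gain at most $C\gamma^2\lambda N'$. Again both are smaller when $k$ is large and then $\gamma$ is small.

Thus the greedy test is a check attribute of a surviving group of $B$. In each child, if some group of $B$ survives, phase 2 continues. Otherwise we declare a deepest fresh block active. This proves the claim. ∎

### D.4 The size

We check the conditions of Lemma 4. A regular node has $\mu(q)\ge1-\delta$. A bit attribute divides the mass evenly, and a check attribute sends at most $(1+\delta)/2\le\frac34$ of it to one child.

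Follow the path of a random input until depth $D$, a leaf or the first irregular node. At most $D$ groups are checked along the way. Just before its first check, a group has share at most $2/Q$, by (13). From then on, its share is a nonnegative martingale. It therefore exceeds $\delta$ with conditional probability at most $2/(\delta Q)$.

Unchecked groups have share at most $\delta$. So the path meets an irregular node with probability at most $2D/(\delta Q)\le\delta$.

By Lemma 4, error at most $\epsilon$ requires $|T|>\delta(4/3)^D$. Since $D=\Omega(Q)=\Omega(n^\alpha)$, the proof is complete. ∎

## Appendix E. Proof of Theorem 9(2)

**The instance.** Put $L=\lfloor\log_8(1/\epsilon)\rfloor\ge2$ and $k=\lfloor\log_2(n/L)\rfloor$. Since $\epsilon\ge1/n$, we have $k=\Omega(\ln n)$.

There are $L$ groups. Each consists of $2^k$ equally likely classes, indexed by strings of $k$ bits. Group $j<L$ has probability $7\cdot8^{-j}$, and group $L$ has probability $8^{1-L}$.

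Each group has an *indicator*, which equals $1$ exactly on that group. It also has $k$ bit attributes, which reveal the bits of the class on that group and are independent fair coins elsewhere. We add voters with $J=3$, so $(\mathrm S_{1/6})$ holds.

Testing the indicators first and then the relevant bits gives a tree with zero error and $L2^k\le n$ leaves.

**The greedy choice.** Say that a node is at *stage* $j$ if the groups before $j$ have been excluded, and the only other tests on its path are bit attributes of groups $1,\dots,j$. Bit attributes do not change the shares of the groups. So at stage $j<L$, group $j$ has share $\frac78$, and the information gains are as follows.

| Test | Gain |
|---|---|
| Unused bit attribute of group $j$ | $\frac78\ln2>0.60$ |
| Indicator of group $j$ | $\mathsf h(\frac18)\in(0.37,0.38)$ |
| Bit attribute of a later group | at most $\frac18\ln2<0.09$ |
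| Voter | at most $\ln2-\mathsf h(\frac13)<0.06$ |

The indicator of a later group has gain less than $\mathsf h(\frac18)$, except when $j=L-1$. In that case it induces the same partition as the indicator of group $j$. Attributes of excluded groups have gain zero.

A greedy tree therefore tests all $k$ bits of group $j$ and only then separates that group. One child of this last split is pure, and the other begins stage $j+1$.

**The size.** The fully grown tree has $2^{k(L-1)}$ nodes that begin stage $L$. Each receives the same fraction of group $L$.

A greedy tree with at most $2^{k(L-1)-1}$ leaves contains at most half of these nodes. At least half of group $L$ then ends in leaves where its $2^k$ classes are equally likely. The error is thus at least
$$\tfrac12\,(1-2^{-k})\,8^{1-L}\ \ge\ 2\cdot8^{-L}\ >\ \epsilon .$$
Error at most $\epsilon$ therefore requires $\log_2|T|>k(L-1)-1=\Omega(\ln n\,\ln(1/\epsilon))$. ∎
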